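\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1.}\ }
\newcommand{\eop}{\hfill$\square$\par}

\title{Ranking Treatment Saturations in Waves:\\
The Order of Minimax Regret for All Rank Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner uses $C$ clusters of equal cost to rank $K$ treatment saturations and values the positions in the ranking by
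nonincreasing weights. For bounded outcomes, arbitrary interference within clusters and $C\ge K(\log_2K)^2$, we determine
the minimax regret up to universal constant factors for every weight vector. We do so for fixed arm counts, for one wave
with random counts, and for every number of adaptive waves. In each case a single procedure attains the minimax order for
all weights at once. With weight $1/n$ on position $n$, the regret in units of $\sqrt{K/C}$ is of order $(\log K)^{3/2}$
with fixed counts, $\log K$ with random counts, $(\log\log K)^{1/2}$ with two waves, and $1$ with unlimited waves. No
weights produce larger gains, up to constants. For the welfare-weighted Kendall loss, waves do not change the order, and
in the independent Gaussian experiment with any variances and costs they improve minimax regret by a factor below 1.94.
\end{abstract}

\section{Introduction}\label{sec:intro}

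A saturation experiment assigns different treated shares to different villages, schools or markets
(\citealp{hudgens,baird}). \citet{hos} point out that the planner who runs it often wants the whole menu in order, because
her first choice may be ruled out or the programme may be introduced in stages. They study the empirical success (ES)
ranking under a Kendall loss that charges each reversed pair its welfare gap, and they show that ES on efficient estimates
is locally within a factor 1.42 of minimax. The number of clusters in each arm is fixed in advance. They leave open what
can be gained by collecting the data in waves.

The answer depends on how the ranking will be used. The Kendall loss treats a reversal in the middle of the list like one
at the top. A planner who will work down from the top cares more about early positions, and she may not know how far down
she will go. We therefore allow any nonincreasing weights on the positions. This class contains the Kendall loss, the
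regret of choosing the best saturation, and the expected regret of falling back on the best feasible one under
exchangeable feasibility shocks.

Our main result gives the minimax regret for all such weights and for every number of waves. It is a finite-sample result
for $K$ saturations, $C\ge K(\log_2K)^2$ clusters of equal cost and bounded outcomes. The upper and lower bounds differ by
a factor that depends on none of $K$, $C$, the weights and the number of waves. The weights enter through numbers
$D_1,D_2,\dots$, where $D_j$ measures the stake in identifying the best or the worst fraction $2^{-j}$ of the menu. In
units of $\sqrt{K/C}$, the minimax regret is of order
\[
 \sum_jD_j\sqrt j\quad\text{with fixed counts},\qquad\qquad \max_jD_j\quad\text{with unlimited waves}.
\]
Theorem~\ref{thm:main} has explicit formulas for all the cases in between.

Adaptivity thus does two things. It removes the factor $\sqrt j$, as is familiar from the selection of a best arm. It also
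turns a sum into a maximum, which has no counterpart in selection. One sequential experiment makes the expected regrets
per position of the lists of length $1,2,4,8,\dots$ \emph{add up} to order $\sqrt{K/C}$, although the minimax regret of
each list alone is already of this order. For this reason adaptivity can improve a ranking by a factor of order
$(\log K)^{3/2}$, against $(\log K)^{1/2}$ for the choice of one saturation. Part of the gain needs no feedback. Drawing
unequal arm counts by lottery can beat every fixed allocation by a factor of order $(\log K)^{1/2}$, even though the arms
are symmetric.

None of our designs or ranking rules for Theorem~\ref{thm:main} uses the weights, so the experiment can be run before its
use is known. The constants are large, especially for a bounded number of waves, and the theorem should be read as a
description of long menus. For the Kendall loss we add a bound that is informative for short menus as well. In the
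independent Gaussian experiment with any variances and costs, ES under the allocation of \citet{hos} is within a factor
1.94 of every sequential design.

The paper builds on the minimax regret approach to treatment choice (\citealp{manski,hirano,stoye}). \citet{adusumilli}
solves the sequential problem for two treatments. For fixed designs and linear objectives, \citet{maiti} and \citet{yang}
show that minimax regret has the order of a Gaussian width. Our fixed-count formula is a bounded-outcome instance of that
principle and serves as a benchmark. \citet{maiti} also bound the value of adaptivity for several particular action sets
in linear bandits.

The closest work on adaptive designs concerns one list of known length. \citet{evendar} introduce median elimination for
the best arm, \citet{zhou} find the sample complexity of selecting $n$ arms with a high average, and \citet{chen} treat
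matroid constraints. \citet{agarwal} and \citet{jin} show that limiting selection to $r$ rounds costs an $r$-fold iterated
logarithm. For a single list our formulas recover rates of this kind. Adding such rates over list lengths gives at best
$\sum_jD_j$, which can exceed the minimax order by a factor $\log K$. \citet{zouhar} use dynamic allocation to rank models
under a top-weighted Kendall correlation. To our knowledge, the minimax order for general rank weights was not known for
any adaptive or randomized class of designs. Our designs borrow halving from \citet{evendar} and \citet{karnin}, and random
subsets of geometrically varying size from \citet{li} and \citet{katz}. The main new tool is a bound on the damage that
one elimination step does to lists of all lengths together.

The Appendix contains the proofs.

\section{Setting}\label{sec:setting}

\subsection{Saturation policies and welfare}

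We use the population model of \citet{hos}. There are $K\ge2$ distinct saturations $\pi_1,\dots,\pi_K$, which we call
arms. Under arm $k$, exactly the share $\pi_k$ of the units in a cluster is treated, and all such subsets are equally
likely.

\begin{assumption}\label{ass:model}
Clusters are independent draws from a population $P$ in which every saturation gives an integer number of treated units.
Outcomes lie in $[0,1]$. They may depend in any way on the treatments in the unit's own cluster, and on no others.
\end{assumption}

We suppose that some cluster size meets the integer condition, and let $\mathcal P$ be the set of all such populations.
The mean outcome of a fresh cluster assigned to arm $k$ is a random variable in $[0,1]$. Its expectation $U_k$ is the
welfare of the arm. For a set $A$ of arms, $U^A_{(n)}$ is the $n$-th largest welfare in $A$. We omit $A$ when it is the
whole menu.

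\subsection{Experiments in waves}

A design with $r$ \emph{waves} chooses, before each wave, how many fresh clusters to assign to each arm. The choice may
depend on the earlier waves and on an independent random seed. At most $C$ clusters are used in total. In particular, a
one-wave design may draw its counts at random. A design has \emph{fixed counts} if it has one wave and nonrandom counts,
as in \citet{hos}. We write $r=\infty$ when the number of waves is unrestricted. A \emph{procedure} is a design together
with a rule, possibly randomized, that maps all the data to a ranking.

\subsection{Ranking rules and the loss}

A ranking is a permutation $\rho$, where $\rho(n)$ is the arm in position $n$. Given weights $p_1\ge\dots\ge p_K$, its loss
is
\begin{equation}\label{eq:loss}
 L^p(\rho,U)=\sum_{n=1}^Kp_n\bigl(U_{(n)}-U_{\rho(n)}\bigr)=\sum_{n=1}^{K-1}d_nL_n,
\end{equation}
where $d_n=p_n-p_{n+1}\ge0$ and $L_n=\sum_{i\le n}(U_{(i)}-U_{\rho(i)})\ge0$ is the regret of the first $n$ positions.

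The weights $p_n=K-n$ give the welfare-weighted Kendall loss, because $\sum_n(K-n)U_{\rho(n)}$ adds up the welfare of the
higher-ranked member of every pair. If a rollout proceeds down the list, $p_n$ is the probability that it reaches position
$n$. If an exchangeable random subset of the menu turns out to be feasible, $p_n$ is the probability that position $n$ is
the first feasible one.

Let $\Reg_r(p)$ be the infimum of $\sup_{P\in\mathcal P}\E_PL^p$ over procedures with $r$ waves, and define
$\Reg_\fix(p)$ likewise for fixed counts. The expectation includes the randomness of the design. We write $x\lesssim y$
if $x\le cy$ for a universal constant $c$, and $x\asymp y$ if also $y\lesssim x$.

\section{Finite-sample minimax regret}\label{sec:main}

Put $J=\lfloor\log_2K\rfloor$ and $n_j=\lfloor K2^{-j}\rfloor$. The positions in the upper half fall into blocks
$I_j=\{n_{j+1}+1,\dots,n_j\}$, $j=1,\dots,J$. We call $j$ the \emph{depth} of the block. The stake at depth $j$ is
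\[
 D_j=D_j^++D_j^-,\qquad D_j^+=\sum_{n\in I_j}n\,d_n,\qquad D_j^-=\sum_{n\in I_j}n\,d_{K-n}.
\]
Define iterated logarithms by $\ell_0(x)=x$, $\ell_r(x)=\max\{1,\log\ell_{r-1}(x)\}$ and $\ell_\infty(x)=1$. Let
$\lambda_{r,j}=\ell_r(2^j)^{1/2}$ for $j\ge1$, and $\lambda_{r,0}=0$. For a nonnegative vector $D$, set
\begin{align*}
 F_\fix(D)&=\sum_{j=1}^JD_j\sqrt j,\\
 F_1(D)&=\max_{0=j_0<j_1<\dots<j_q\le J}\ \sum_{i=1}^qD_{j_i}\sqrt{j_i-j_{i-1}},\\
 F_r(D)&=\sum_{j=1}^J(\lambda_{r,j}-\lambda_{r,j-1})\max_{l\ge j}D_l,\qquad 2\le r\le\infty.
\end{align*}
The maximum in $F_1$ runs over chains of every length $q$. Note that $F_\infty(D)=\max_jD_j$.

\begin{theorem}[Minimax regret]\label{thm:main}
Let Assumption~\ref{ass:model} hold and let $C\ge KJ^2$. For every $r\in\{\fix,1,2,\dots,\infty\}$ and all nonincreasing
weights $p$,
\[
 \Reg_r(p)\asymp\sqrt{K/C}\;F_r(D).
\]
The constants do not depend on $K$, $C$, $p$ or $r$. For each $K$, $C$ and $r$, one procedure attains the upper bound for
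all $p$ simultaneously. With fixed counts, balanced ES is such a procedure.
\end{theorem}

Table~\ref{tab:rates} evaluates the formulas in three cases. The Kendall loss has $D_j\asymp K^24^{-j}$. A list of length
$s\le K/2$ has a stake of order $s$ at one depth and none elsewhere. The weights $1/n$ have $D_j\asymp1$ at every depth.

\begin{table}[ht]
\centering
\caption{Order of the minimax regret, in units of $\sqrt{K/C}$}\label{tab:rates}
\small
\begin{tabular}{lcccc}
\toprule
Weights & Fixed counts & One wave & $r\ge2$ waves & Unlimited\\
\midrule
Kendall, $p_n=K-n$ & $K^2$ & $K^2$ & $K^2$ & $K^2$\\
Best $s$, $p_n=\mathbf 1\{n\le s\}$ & $s\sqrt{\ell_1(K/s)}$ & $s\sqrt{\ell_1(K/s)}$ & $s\sqrt{\ell_r(K/s)}$ & $s$\\
$p_n=1/n$ & $(\log K)^{3/2}$ & $\log K$ & $\sqrt{\ell_r(K)}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[The value of waves]\label{cor:gain}
Under the conditions of Theorem~\ref{thm:main}, the suprema over nonconstant weights of
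\[
 \frac{\Reg_\fix}{\Reg_\infty},\qquad\frac{\Reg_\fix}{\Reg_1},\qquad\frac{\Reg_1}{\Reg_\infty},\qquad
 \frac{\Reg_r}{\Reg_\infty}\quad(r\ge2)
\]
are of order $(\log K)^{3/2}$, $(\log K)^{1/2}$, $\log K$ and $\ell_r(K)^{1/2}$, respectively. The weights $1/n$ attain
all four orders. Over any family of menus and weights, balanced ES is within a bounded factor of $\Reg_\infty$ if and only
if $\sum_jD_j\sqrt j/\max_jD_j$ is bounded.
\end{corollary}

The formulas differ in how many depths can be hard at the same time. With fixed counts, one Gaussian prior makes them all
hard. With random counts, the hard configurations are staircases of welfare levels, and a step from depth $j_{i-1}$ to
depth $j_i$ can be hidden if its height is of order $\sqrt{j_i-j_{i-1}}$. A second wave defeats a tall staircase. The
first wave locates the few arms on its upper steps, and the second can afford to measure them precisely.

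\section{Near-minimax designs and the allocation of clusters}\label{sec:designs}

This section describes the procedures behind the upper bounds. Each uses at most $c_1K$ \emph{batches}, where $c_1$ is a
universal constant and a batch consists of $\beta=\lfloor C/(c_1K)\rfloor$ fresh clusters assigned to one arm. Until
Section~\ref{sec:kendall} we maintain Assumption~\ref{ass:model} and $C\ge c_1K$. Put $\sigma=\beta^{-1/2}$, so that
$\sigma\lesssim\sqrt{K/C}$. The \emph{score} of an arm from some batches is the average of their cluster means. Ties are
broken by index.

When a set $A$ of arms is cut down to $A'\subseteq A$, we measure the damage by
\[
 \Lambda_N(A,A')=\sum_{n=1}^N\frac{U^A_{(n)}-U^{A'}_{(n)}}{n},\qquad N\le|A'|.
\]
Every term is nonnegative, and every block of positions receives weight of order one.

\subsection{Unlimited waves}

To \emph{split} a set $A$ with $\kappa$ batches, score each of its arms from $\kappa$ batches, add independent
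$\Normal(0,\sigma^2/\kappa)$ noise to the scores, and keep the set $A'$ of the $\lfloor|A|/2\rfloor$ highest. The added
noise gives each good arm a fair chance of surviving, whatever the shapes of the outcome distributions.

\begin{lemma}[Splitting]\label{lem:split}
A split satisfies $\E\Lambda_{|A'|}(A,A')\lesssim\sigma/\sqrt\kappa$.
\end{lemma}

The weights in $\Lambda$ add up to about $\log|A|$, yet the bound does not depend on $|A|$. This is the source of the
maximum in $F_\infty$.

All three procedures split the whole menu with one batch in the first wave. The set $T$ of the $n_1$ highest arms fills
the first $n_1$ positions. The $n_1$ lowest arms fill the last $n_1$ positions by the mirror image of the procedure,
applied to one minus the outcomes. A leftover arm goes in the middle. We describe only the upper half.

The \emph{halving procedure} sets $T_1=T$. In wave $j=2,\dots,J$ it splits $T_{j-1}$ with $\lceil2^{j/2}\rceil$ batches and
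keeps $T_j$. The discarded arms fill block $I_{j-1}$ in the order of their noisy scores, and the arm in $T_J$ comes first.

\begin{proposition}\label{prop:halving}
For all $p$ and $P$, the halving procedure has $\E L^p\lesssim\sigma\max_jD_j$.
\end{proposition}

\subsection{A given number of waves}

With few waves, one step must discard almost all arms. A \emph{screen} takes sets $A\subseteq\Omega$ with $|\Omega|=M$,
and positive integers $\kappa$ and $\nu\le\min\{|A|,M/3\}$. Let $I=\lceil\log_4(M/\nu)\rceil$. At each level
$i=0,\dots,I-1$, draw a uniform subset $Q_i$ of $\Omega$ of size $\lceil M4^{-i}\rceil$, score its arms from $\kappa2^i$
batches, and keep the $2\nu$ highest in $Q_i\cap A$, or all of them if there are fewer. Keep also a uniform subset of $A$
of size $\nu$. All draws are independent. The output $A'$ is the union of the kept sets. A screen uses at most $4M\kappa$
batches, and $\nu\le|A'|\le(2I+1)\nu$. Its measurements can be made before $A$ is known.

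\begin{lemma}[Screening]\label{lem:screen}
If $1\le N\le\nu^2/M$, a screen satisfies $\E\Lambda_N(A,A')\lesssim\sigma\sqrt{\log(M/\nu)/\kappa}$.
\end{lemma}

Let $\psi(y)$ be the smallest power of two that is at least $16\log_2y$, and let $y_0=2^{10}$. Then $2\psi(y)+2\le y$ for
$y\ge y_0$. Put $h(y)=1$ for $y<y_0$, and $h(y)=1+h(\psi(y))$ otherwise. Fix a finite $r\ge2$. For each power of two
$x\ge16$ with $2x+2\le J$, and each $w\le\min\{r-1,h(x)\}$, wave $w$ produces a shortlist $A(x,w)$ by a screen with
$\nu=n_x$:
\begin{itemize}
\item For $w=1$, use $A=T$, the whole menu as $\Omega$, and $\kappa=1$. These screens share their subsets and scores.
\item For $w\ge2$, use $A=\Omega=A(\psi(x),w-1)$ and $\kappa=x^4$.
\end{itemize}
Each block then receives a \emph{pool} of scored arms. For $j<y_0$ the pool of $I_j$ is $T$, scored from one further
first-wave batch given to every arm. For $j\ge y_0$ put $w_j=\min\{r,h(j)\}$. The pool is $A(\psi(j),w_j-1)$, scored from
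$j^4$ batches in wave $w_j$. Finally, positions $1,2,\dots,n_1$ are filled in turn, each with the highest-scoring unused
arm in the pool of its block.

\begin{proposition}\label{prop:waves}
For all $p$ and $P$, this procedure uses at most $r$ waves and has $\E L^p\lesssim\sigma F_r(D)$.
\end{proposition}

\subsection{One wave with random counts}

For $i=0,\dots,\lfloor\log_4K\rfloor$, draw independent uniform subsets $Q_i$ of the menu of size $\lceil K4^{-i}\rceil$.
Give each arm of $Q_i$ two independent scores from $2^i$ batches each, one for nomination and one for validation. Let
$A_{j,i}$ consist of the $n_j$ arms of $Q_i\cap T$ with the highest nomination scores, or all of them if there are fewer.
The pool of block $I_j$ is $A_j=\bigcup_iA_{j,i}$. Each of its arms carries the validation score from the lowest level
that nominated it. Positions are filled from the pools as before.

\begin{proposition}\label{prop:one}
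For all $p$ and $P$, this one-wave procedure has $\E L^p\lesssim\sigma F_1(D)$.
\end{proposition}

\subsection{The Kendall loss with unequal variances and costs}\label{sec:kendall}

Consider now the Gaussian experiment in which an observation on arm $k$ is $\Normal(U_k,v_k)$ and costs $c_k$.
Observations are independent, $U\in\mathbb R^K$ is unrestricted, and $v_k,c_k>0$ are known. \citet{hos} choose real counts
$m^*$ that minimize
\[
 G(m)=\sum_{k<k'}(v_k/m_k+v_{k'}/m_{k'})^{1/2}\qquad\text{subject to}\quad\sum_kc_km_k=B.
\]
They show that ES then has Kendall regret at most $a^*G(m^*)$, where $a^*=\max_uu\Phi(-u)<0.16998$. Their Gaussian prior
can be made to work against adaptive sampling too.

\begin{proposition}\label{prop:kendall}
In this experiment, every procedure whose total cost is surely at most $B$ has maximum Kendall regret at least
$\frac14(\sqrt{2/\pi}-1/\sqrt5)\,G(m^*)$. Hence, ignoring the rounding of $m^*$, ES under $m^*$ is within a factor 1.94 of
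every sequential procedure.
\end{proposition}

\section{Conclusion}

With bounded outcomes, equal costs and $C\ge KJ^2$, the stakes $D_j$ determine the order of minimax ranking regret for
every number of waves. When the stakes decay geometrically with depth, as under the Kendall loss, balanced ES already has
the optimal order. When they are spread evenly over many depths, random counts and above all a second wave improve the
order. We have not found sharp constants, and for general weights we have not treated unequal costs or known unequal
variances.

\begin{thebibliography}{99}\small
\bibitem[Adusumilli(2026)]{adusumilli} Adusumilli, K. (2026). How to sample and when to stop sampling: the generalized
Wald problem and minimax policies. \emph{Review of Economic Studies}.
\bibitem[Agarwal et al.(2017)]{agarwal} Agarwal, A., S. Agarwal, S. Assadi and S. Khanna (2017). Learning with limited
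rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \emph{COLT}.
\bibitem[Baird et al.(2018)]{baird} Baird, S., J. A. Bohren, C. McIntosh and B. \"Ozler (2018). Optimal design of
experiments in the presence of interference. \emph{Review of Economics and Statistics} 100, 844--860.
\bibitem[Chen et al.(2016)]{chen} Chen, L., A. Gupta and J. Li (2016). Pure exploration of multi-armed bandit under
matroid constraints. \emph{COLT}.
\bibitem[Even-Dar et al.(2002)]{evendar} Even-Dar, E., S. Mannor and Y. Mansour (2002). PAC bounds for multi-armed bandit
and Markov decision processes. \emph{COLT}.
\bibitem[Han et al.(2026)]{hos} Han, S., J. Owusu and Y. Shin (2026). Ranking treatment saturations: regret bounds and
experimental design. arXiv preprint, June 2026.
\bibitem[Hirano and Porter(2009)]{hirano} Hirano, K. and J. R. Porter (2009). Asymptotics for statistical treatment
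rules. \emph{Econometrica} 77, 1683--1701.
\bibitem[Hudgens and Halloran(2008)]{hudgens} Hudgens, M. G. and M. E. Halloran (2008). Toward causal inference with
interference. \emph{Journal of the American Statistical Association} 103, 832--842.
\bibitem[Jin et al.(2019)]{jin} Jin, T., J. Shi, X. Xiao and E. Chen (2019). Efficient pure exploration in adaptive round
model. \emph{NeurIPS}.
\bibitem[Karnin et al.(2013)]{karnin} Karnin, Z., T. Koren and O. Somekh (2013). Almost optimal exploration in
multi-armed bandits. \emph{ICML}.
\bibitem[Katz-Samuels and Jamieson(2020)]{katz} Katz-Samuels, J. and K. Jamieson (2020). The true sample complexity of
identifying good arms. \emph{AISTATS}.
\bibitem[Li et al.(2018)]{li} Li, L., K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar (2018). Hyperband: a
novel bandit-based approach to hyperparameter optimization. \emph{Journal of Machine Learning Research} 18(185).
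\bibitem[Maiti et al.(2026)]{maiti} Maiti, A., Y. Xu and K. Jamieson (2026). On the power of adaptivity for
$\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.
\bibitem[Manski(2004)]{manski} Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations.
\emph{Econometrica} 72, 1221--1246.
\bibitem[Stoye(2009)]{stoye} Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of
Econometrics} 151, 70--81.
\bibitem[Yang and Yuan(2026)]{yang} Yang, H. and M. Yuan (2026). Geometry, local minimax risk, and the limits of sample
average approximation in linear stochastic optimization. arXiv:2611.25007.
\bibitem[Zhou et al.(2014)]{zhou} Zhou, Y., X. Chen and J. Li (2014). Optimal PAC multiple arm identification with
applications to crowdsourcing. \emph{ICML}.
\bibitem[Zouhar et al.(2026)]{zouhar} Zouhar, V., J. Kreutzer, A. Lavie, T. Kocmi, M. Post, O. Bojar and M. Sachan
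(2026). Dynamically allocating evaluation effort for model ranking. arXiv:2608.03437.
\end{thebibliography}

\appendix
\section{Proofs}

Call $\xi$ \emph{$s$-sub-Gaussian} if $\E e^{t\xi}\le e^{t^2s^2/2}$ for all $t$. Then, for $u\ge0$,
$\P(\pm\xi\ge u)\le e^{-u^2/2s^2}$ and $\E(\pm\xi-u)_+\lesssim se^{-u^2/2s^2}$. By Hoeffding's lemma, the error of a score
from $\kappa$ batches is $(\sigma/\sqrt\kappa)$-sub-Gaussian. We use throughout that $n_{j+1}=\lfloor n_j/2\rfloor$, and
that $2^ln_j\le n_{j-l}\le2^{l+1}n_j$ for $0\le l\le j\le J$.

Let $H(s)=\sum_{i\le s}1/i$, with $H(0)=0$, and let $S_A(t)$ count the arms in $A$ with welfare at least $t$. Then
\begin{equation}\label{eq:layer}
 \Lambda_N(A,A')=\int\bigl\{H(N\wedge S_A(t))-H(N\wedge S_{A'}(t))\bigr\}\,dt,
\end{equation}
and the integrand is at most $H(S_A(t))-H(S_{A'}(t))$.

\subsection{Splitting and screening}

\begin{lemma}\label{lem:thin}
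Let $X$ count the survivors among $s$ marked items.
(i) If the items survive independently with probabilities at least $q>0$, then $\E\{H(s)-H(X)\}\le\log(1/q)$ and
$\E\{H(s)-H(X)\}^2\le\log^2(e/q)$.
(ii) If a uniform subset of size $M'\ge1$ survives out of $M\ge s$ items, then $\E\{H(s)-H(X)\}\le\log(M/M')$, and
$\E(X+1)^{-1}\le M/(sM')$ for $s\ge1$.
\end{lemma}

\pf{Proof}
(i) We may take $X$ binomial. The identity $\E\{1+\mathrm{Bin}(i-1,q)\}^{-1}=\{1-(1-q)^i\}/(iq)$ gives, adding one item at
a time, $H(s)-\E H(X)=\sum_{i\le s}(1-q)^i/i\le\log(1/q)$. It also gives $\E\{(s+1)/(X+1)\}\le1/q$. Now use
$H(s)-H(X)\le\log\{e(s+1)/(X+1)\}$ and the concavity of $\log^2$ on $[e,\infty)$.

(ii) Deleting one of $i$ remaining items at random lowers $H$ of the marked count by at most $1/i$ in expectation. The
total is at most $H(M)-H(M')\le\log(M/M')$. Vandermonde's identity gives
$\E(X+1)^{-1}\le(M+1)/\{(s+1)(M'+1)\}\le M/(sM')$. \eop

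\begin{lemma}\label{lem:cut}
Let $\nu\le|A|\le M$, let $\Gamma$ be a set of $\nu$ best arms of $A$, and put $t_0=U^A_{(\nu)}$. Give the arms of $A$
scores $U_k+\xi_k$ with independent $s$-sub-Gaussian errors, and put $\bar s=s\sqrt{\log(2M/\nu)}$.
(i) There is a random $\tau\ge t_0$, independent of the scores in $\Gamma$, such that at most $2\nu$ scores exceed $\tau$
and $\E(\tau-t_0)^3\lesssim\bar s^3$.
(ii) Let $A'$ consist of the $\nu$ highest-scoring arms and let $1\le N\le\nu/3$. Then $W=(t_0-U^{A'}_{(N)})_+$ satisfies
$\E W^2\lesssim\bar s^2$.
\end{lemma}

\pf{Proof}
(i) Let $\tau-t_0$ be the smallest $u\ge0$ such that at most $\nu$ arms outside $\Gamma$ have $\xi_k>u$. These arms have
$U_k\le t_0$, so at most $\nu$ of them score above $\tau$. Markov's inequality gives
$\P(\tau-t_0>u)\le(M/\nu)e^{-u^2/2s^2}$, which implies the moment bound.

(ii) Let $\eta$ be the smallest $u\ge0$ such that at most $\nu/3$ arms have $|\xi_k|>u$. At least $2\nu/3$ arms of
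$\Gamma$ score at least $t_0-\eta$, so at least $2\nu/3$ arms of $A'$ do. At least $\nu/3$ of the latter have welfare at
least $t_0-2\eta$. Thus $W\le2\eta$, and $\P(\eta>u)\le(6M/\nu)e^{-u^2/2s^2}$. \eop

\pf{Proof of Lemma~\ref{lem:split}}
Put $M=|A|$, $s=\sigma/\sqrt\kappa$, $\nu=\lfloor M/4\rfloor$ and $N=\lfloor M/12\rfloor$. The noisy scores have
$\sqrt2s$-sub-Gaussian errors $\xi_k$. Since $A'$ maximizes the total score,
$\sum_{n\le|A'|}(U^A_{(n)}-U^{A'}_{(n)})\le\sum_k|\xi_k|$. Hence the terms of $\Lambda$ with $n>N$ contribute
$\lesssim s$ in expectation. It remains to bound $\Lambda_N$ when $N\ge1$.

Take $\Gamma,t_0,\tau,W$ from Lemma~\ref{lem:cut} and put $\eta=(\tau-t_0)/s$, so that $\E\eta^3\lesssim1$. Every arm
that scores above $\tau$ is kept. Given $\tau$, the arms of $\Gamma$ with welfare at least $t\ge t_0$ do so independently,
with probabilities at least
\[
 q(t)=\max\Bigl\{\tfrac12\Phi\Bigl(\frac{t-\tau}{s}-2\Bigr),\ 1-e^{-(t-\tau)_+^2/4s^2}\Bigr\}.
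\]
The first bound uses the added Gaussian noise and the fact that the sampling error exceeds $-2s$ with probability at
least $1/2$. We have $\log(1/q(t))\lesssim1+\eta^2$ for $t\ge t_0$, and $\log(1/q(t))\lesssim e^{-(t-\tau)^2/4s^2}$ for
$t\ge\tau+2s$. For $t>t_0$, all arms with welfare at least $t$ lie in $\Gamma$. By Lemma~\ref{lem:thin}(i), these
thresholds contribute $\lesssim s\E(1+\eta^3)\lesssim s$ to the expectation of \eqref{eq:layer}.

For $t\le t_0$ the integrand vanishes if $t\le t_0-W$. Otherwise it is at most $H(\nu)-H(|\Gamma\cap A'|)$, whose second
moment is at most $\E\log^2(e/q(t_0))\lesssim1$. By the Cauchy--Schwarz inequality, these thresholds also contribute
$\lesssim s$. \eop

\pf{Proof of Lemma~\ref{lem:screen}}
Put $s_i=\sigma(\kappa2^i)^{-1/2}$. Generate level-$i$ scores for all arms of $A$, of which only those in $Q_i$ are
observed. Let $\tau_i$ be the cutoff of Lemma~\ref{lem:cut}(i) for these scores. An arm that lies in $Q_i\cap A$ and
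scores above $\tau_i$ is kept. Condition on all the $\tau_i$.

For $t>t_0$, let $i(t)$ be the first level with $t\ge\tau_i+2s_i$, and put $i(t)=I$ if there is none. If $0<i(t)<I$, the
arms with welfare at least $t$ score above $\tau_{i(t)}$ independently with probabilities at least $1/2$, and they are
then thinned by $Q_{i(t)}$. By both parts of Lemma~\ref{lem:thin}, the expected integrand in \eqref{eq:layer} is at most
$\log2+i(t)\log4$. If $i(t)=I$, the uniform subset of size $\nu$ gives the bound $\log(M/\nu)\le I\log4$. If $i(t)=0$,
there is no thinning, and the bound is $-\log\{1-e^{-(t-\tau_0)^2/2s_0^2}\}$. Since
$\int_{t_0}^\infty i(t)\,dt\le\sum_i(\tau_i+2s_i-t_0)$, the thresholds $t>t_0$ contribute
\[
 \lesssim s_0+\sum_i\E(\tau_i+2s_i-t_0)\lesssim s_0\sqrt{\log(M/\nu)}.
\]

For $t\le t_0$, take $W$ from Lemma~\ref{lem:cut}(ii) at level $0$. This is allowed because $N\le\nu^2/M\le\nu/3$. Let $X$
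count the arms of $\Gamma$ in the uniform subset of size $\nu$. The integrand vanishes for $t\le t_0-W$, and otherwise it
is at most $H(N)-H(N\wedge X)\le N/(X+1)$. The variables $W$ and $X$ are independent, and $\E\{N/(X+1)\}\le NM/\nu^2\le1$.
These thresholds contribute at most $\E W\lesssim s_0\sqrt{\log(M/\nu)}$. \eop

\subsection{Upper bounds}

By \eqref{eq:loss}, $L^p\le\sum_{n\le n_1}d_nL_n+\sum_{n\le n_1}d_{K-n}L_{K-n}$. The second sum is the mirror image of
the first, so we bound only the first, which we call the \emph{upper loss}. Define
\[
 e_j=\frac1{n_j}\,\E\sum_{n\in I_j}(U_{(n)}-U_{\rho(n)})_+,\qquad e_j=0\ \text{ for }j>J.
\]
For $n\in I_j$ we have $n>n_j/2$, so $\E L_n\le\sum_{l\ge0}n_{j+l}e_{j+l}\le2n\sum_{l\ge0}2^{-l}e_{j+l}$. Therefore
\begin{equation}\label{eq:blocks}
 \E(\text{upper loss})\le2\sum_{l\ge0}2^{-l}\sum_jD_je_{j+l}.
\end{equation}

\begin{lemma}\label{lem:reduce}
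(i) Let $2\le r\le\infty$. If $\sum_{j\le b}e_j\lesssim\sigma\lambda_{r,b}$ for every $b\le J$, the expected upper loss is
$\lesssim\sigma F_r(D)$.
(ii) If $\sum_jD'_je_j\lesssim\sigma F_1(D')$ for every $D'\ge0$, the expected upper loss is $\lesssim\sigma F_1(D)$.
\end{lemma}

\pf{Proof}
(i) Since $\lambda_{r,b+l}^2\le\lambda_{r,b}^2+l$, we have $\sum_{j\le b}e_{j+l}\lesssim\sigma\sqrt{1+l}\,\lambda_{r,b}$.
Replace $D_j$ by the nonincreasing sequence $\max_{i\ge j}D_i$ and sum by parts. This gives
$\sum_jD_je_{j+l}\lesssim\sigma\sqrt{1+l}\,F_r(D)$.

(ii) Let $D'_j=D_{j-l}$ for $j>l$, and $D'_j=0$ otherwise. Given a chain for $D'$, delete its indices up to $l$ and shift
the others down by $l$. Only the first remaining gap can shrink, by a factor of at most $1+l$. Thus
$F_1(D')\le\sqrt{1+l}\,F_1(D)$. In both cases \eqref{eq:blocks} completes the proof. \eop

\begin{lemma}\label{lem:order}
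Let the arms of $A$ have scores $U_k+\xi_k$. Suppose that for each $n\in I_j$, the arm $\rho(n)$ lies in $A$ and scores at
least as high as the $n$-th highest score in $A$. Then for every $\theta\ge0$,
\[
 \sum_{n\in I_j}(U^A_{(n)}-U_{\rho(n)})_+\le2n_j\theta+2\sum_{k\in A}(|\xi_k|-\theta)_+.
\]
If the errors are $s$-sub-Gaussian, the expectation of the left side is $\lesssim n_js\sqrt j$.
\end{lemma}

\pf{Proof}
Let $Z_{(n)}$ be the $n$-th highest score. The $n$-th term is at most $|U^A_{(n)}-Z_{(n)}|+|\xi_{\rho(n)}|$. Matching two
lists in sorted order minimizes the sum of any convex function of the differences. Hence
$\sum_n(|U^A_{(n)}-Z_{(n)}|-\theta)_+\le\sum_k(|\xi_k|-\theta)_+$, which proves the inequality. For the last claim take
$\theta=2s\sqrt j$ and use $|A|\le2^{j+1}n_j$. \eop

\medskip
The hypothesis holds whenever positions are filled from pools, because only $n-1$ arms of $T$ have been used when position
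$n$ is reached.

\pf{Proof of Proposition~\ref{prop:halving}}
The procedure uses $\lesssim\sum_jn_{j-1}2^{j/2}\lesssim K$ batches. Let $T_0$ be the whole menu. For $n\in I_j$,
\[
 (U_{(n)}-U_{\rho(n)})_+\le\sum_{i\le j}\bigl(U^{T_{i-1}}_{(n)}-U^{T_i}_{(n)}\bigr)
 +\bigl(U^{T_j}_{(n)}-U_{\rho(n)}\bigr)_+.
\]
Divide by $n_j\ge n$ and sum over all blocks. The first terms total at most $\sum_i\Lambda_{n_i}(T_{i-1},T_i)$, whose
expectation is $\lesssim\sum_i\sigma2^{-i/4}$ by Lemma~\ref{lem:split}. By Lemma~\ref{lem:order} with $\theta=0$, the last
terms contribute $\lesssim\sigma2^{-j/4}$ in block $j<J$, and they vanish in block $J$. So $\sum_je_j\lesssim\sigma$, and
Lemma~\ref{lem:reduce}(i) applies with $r=\infty$. \eop

\pf{Proof of Proposition~\ref{prop:waves}}
\emph{Feasibility.} For $w\ge2$ the input of the screen has at least $n_{\psi(x)}\ge4n_x$ arms, so every screen is well
defined. Its output has at most $(x+3)n_x\le K2^{-x/2}$ arms. Hence $|A(\psi(y),w)|\le Ky^{-8}$. The first wave uses
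$\lesssim K$ batches. For each $x$ there are at most $h(x)\le x$ later screens, each using at most $4Kx^{-4}$ batches. The
pool of block $j\ge y_0$ uses at most $Kj^{-4}$ batches. The total is $\lesssim K$.

\emph{Decomposition.} The pool of block $j$ is reached from the menu by the initial split and a chain of screens. Each
screen in the chain has $2x+2\le j$, so $I_j\subseteq\{1,\dots,n_{2x+2}\}$. Also $n_{2x+2}\le n_x^2/K$, so
Lemma~\ref{lem:screen} applies to it with $N=n_{2x+2}$. The measurements of a screen are independent of its input.
Telescope along the chains as in the previous proof. The blocks are disjoint, so $\sum_{j\le b}e_j$ is at most the sum of
three parts: $\E\Lambda$ for the split, $\E\Lambda$ for each screen that some block $j\le b$ uses, counted once, and the
errors from ordering the pools.

The split contributes $\lesssim\sigma$. By Lemma~\ref{lem:order}, ordering contributes
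$\lesssim\sigma\sum_{j<y_0}\sqrt j+\sigma\sum_jj^{-3/2}\lesssim\sigma$. The screens with $w\ge2$ contribute
$\lesssim\sigma\sum_xx\cdot x^{1/2}x^{-2}\lesssim\sigma$, since $x$ runs over powers of two.

\emph{First-wave screens.} The screen with index $x$ contributes $\lesssim\sigma\sqrt x$. The one used by block $j$ has
either $x<y_0$ or $x=\psi^{r-1}(j)$, the $(r-1)$-fold iterate. If $y\le y_0z$ with $z\ge1$, then
$\psi(y)\le32\log_2(y_0z)\le y_0\max\{1,\log z\}$. Starting from $j\le y_0\ell_1(2^j)$, induction gives
$\psi^{r-1}(j)\le y_0\ell_r(2^j)$. So all first-wave screens used by blocks $j\le b$ have $x\le y_0\lambda_{r,b}^2$.
Summing over powers of two, they contribute $\lesssim\sigma\lambda_{r,b}$. Apply Lemma~\ref{lem:reduce}(i). \eop

\medskip
The one-wave bound needs a combinatorial fact.

\begin{lemma}\label{lem:pack}
Let $a_1,\dots,a_J\ge0$. Suppose that for each $j$ there is an $l\in\{1,\dots,j\}$ with
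$a_{j-l+1}+\dots+a_j\le\sqrt l$. Then $\sum_jD_ja_j\le F_1(D)$ for every $D\ge0$.
\end{lemma}

\pf{Proof}
Build a random chain that contains $0$ and includes each $j\ge1$ independently with probability $q_j$. Let $g_j$ be the
distance from $j$ to the last included index below $j$. We choose the $q_j$ in turn so that $q_j\E\sqrt{g_j}=a_j$. To see
that this is possible, take $l$ from the hypothesis. The gap $g_j$ and the gaps $g_i$ of the included $i$ with $j-l<i<j$
add up to at least $l$. The square root is subadditive, and $g_i$ is independent of whether $i$ is included. Hence
$\sqrt l\le\E\sqrt{g_j}+\sum_{j-l<i<j}a_i$, which gives $\E\sqrt{g_j}\ge a_j$. The expected value of the objective in
$F_1$ at this chain is $\sum_jD_ja_j$. \eop

\pf{Proof of Proposition~\ref{prop:one}}
The design uses $\lesssim K$ batches. Put $s_i=\sigma2^{-i/2}$. The split contributes $\lesssim\sigma$ to $\sum_je_j$. The
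validation scores are independent of the pools, so by Lemma~\ref{lem:order} with $\theta=0$, ordering a pool contributes
$\lesssim\sum_is_i\lesssim\sigma$ to $e_j$. Since $\sum_jD'_j\le F_1(D')$, Lemma~\ref{lem:reduce}(ii) reduces the claim to
\begin{equation}\label{eq:goal}
 \sum_jD'_j\,\E f_j\lesssim\sigma F_1(D'),\qquad
 f_j=\frac1{n_j}\sum_{n\in I_j}\bigl(U^T_{(n)}-U^{A_j}_{(n)}\bigr).
\end{equation}
We prove this conditionally on $T$.

\emph{Step 1: hidden increments.} Let $u_j=U^T_{(n_j)}$ for $j\le J$, $u_{J+1}=u_J$ and $\Delta_j=u_{j+1}-u_j$. Define
\[
 \mu^i_j=\max_{0\le l<j}\bigl\{4s_i\sqrt l-(u_j-u_{j-l})\bigr\}\ge0,\qquad a^i_j=\min\{\Delta_j,\mu^i_j\},
\]
and $a^i_j=0$ for $j\le0$. At the maximizing $l$ we have $a^i_{j-l}+\dots+a^i_j\le u_j-u_{j-l}+\mu^i_j=4s_i\sqrt l$. So
$a^i/(4s_i)$ and all its shifts to the right satisfy the hypothesis of Lemma~\ref{lem:pack}. Therefore
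\begin{equation}\label{eq:pack}
 \sum_jD'_j\,a^i_{j-d}\le4s_iF_1(D')\qquad\text{for all }i,d\ge0.
\end{equation}

\emph{Step 2: one list.} Condition on the subsets $Q_i$. Fix $j$, $i$ and $0\le d<j$, and put $j'=j-d$. Suppose that
$Q_i\cap T$ has at least $n_j$ arms with welfare at least $u_{j'}$. Let $\Gamma$ consist of its $n_j$ best arms, and put
$X_i=n_j^{-1}\sum_{n\le n_j}(U^\Gamma_{(n)}-U^{A_{j,i}}_{(n)})$, a sum of nonnegative terms. We claim that
\begin{equation}\label{eq:list}
 \E(X_i-\mu^i_{j'})_+\lesssim s_i\sqrt{1+d}.
\end{equation}
Match each $k\in A_{j,i}\setminus\Gamma$ with a distinct $k'\in\Gamma\setminus A_{j,i}$. With $\xi$ the nomination
errors, $(u_{j'}-U_k)_+\le U_{k'}-U_k\le\xi_k-\xi_{k'}$. Put $\gamma_k=\mu^i_{j'}+(u_{j'}-U_k)_+$ and
$\theta=4s_i\sqrt d$. Then
\[
 U_{k'}-U_k\le2(\xi_k-\xi_{k'})-(u_{j'}-U_k)_+\le\mu^i_{j'}+\theta+2|\xi_{k'}|+(2\xi_k-\theta-\gamma_k)_+.
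\]
Give each arm of $T$ the largest class $l\in\{0,\dots,j'-1\}$ such that its true rank in $T$ exceeds $n_{j'-l}$, and
class $0$ if there is none. An arm of class $l$ has $\gamma_k\ge4s_i\sqrt l$, and there are at most
$n_{j'-l-1}\le2^{d+l+2}n_j$ such arms. So the last terms have total expectation
$\lesssim n_js_i\sum_l2^{d+l}e^{-2d-2l}\lesssim n_js_i$. Summing over the matched pairs proves \eqref{eq:list}.

\emph{Step 3: the loss above $u_j$.} Write $f_j\le f_j'+f_j''$, where
\[
 f_j'=\frac1{n_j}\sum_{n\in I_j}\bigl(U^T_{(n)}-\max\{u_j,U^{A_j}_{(n)}\}\bigr),\qquad
 f_j''=\frac1{n_j}\sum_{n\le n_j}\bigl(u_j-U^{A_j}_{(n)}\bigr)_+.
\]
We have $f_j'\le\min\{\Delta_j,X_0\}$. By \eqref{eq:list} with $i=d=0$, $\E f_j'\lesssim a^0_j+\sigma$.

\emph{Step 4: the loss below $u_j$.} For $0\le d<j$, put $i_d=\lfloor d/4\rfloor$ if $Q_{\lfloor d/4\rfloor}$ contains at
least $n_j$ of the $n_{j-d}$ best arms of $T$, and $i_d=0$ otherwise. In both cases Step~2 applies to $(i_d,d)$, and
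\[
 f_j''\le u_j-u_{j-d}+X_{i_d}.
\]
By Lemma~\ref{lem:thin}(ii) and Markov's inequality, the second case has probability at most
$n_j2^{d/2}/n_{j-d}\le2^{-d/2}$.

Let $d^*$ be the first $d$ such that $j-d=1$ or $\Delta_{j-d-1}>\mu^{i_d}_{j-d-1}$. It depends on the subsets but not on
the scores. For $d<d^*$ we have $\Delta_{j-d-1}=a^{i_d}_{j-d-1}$, so $u_j-u_{j-d^*}\le\sum_{d<j}a^{i_d}_{j-d-1}$. Next,
$\mu^i_1=0$, and $\sqrt l\le1+\sqrt{l-1}$ gives $\mu^i_{j'}\le4s_i+(\mu^i_{j'-1}-\Delta_{j'-1})_+$ for $j'\ge2$. Hence
$\mu^i_{j-d^*}\le4s_i$ for $i=i_{d^*}$. Apply \eqref{eq:list} at $d^*$, average over the subsets, and use
$\E s_{i_d}\lesssim\sigma2^{-d/8}$:
\[
 \E f_j''\lesssim\sum_{d<j}\Bigl(a^{\lfloor d/4\rfloor}_{j-d-1}+2^{-d/2}a^0_{j-d-1}+\sigma2^{-d/8}\sqrt{1+d}\Bigr).
\]
Multiply the bounds of Steps 3 and 4 by $D'_j$ and sum over $j$. By \eqref{eq:pack} the sums over $d$ converge
geometrically, and \eqref{eq:goal} follows. \eop

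\pf{Proof of Theorem~\ref{thm:main}, upper bounds}
Balanced ES assigns $\lfloor C/K\rfloor$ clusters to each arm and ranks the scores. Lemma~\ref{lem:order} gives
$e_j\lesssim\sqrt{jK/C}$, so \eqref{eq:blocks} gives the bound for fixed counts. If $C\ge c_1K$, the other bounds are
Propositions~\ref{prop:halving}--\ref{prop:one}. If $C<c_1K$, then $J^2<c_1$. In that case
$F_\fix(D)\lesssim\max_jD_j\le F_r(D)$ for every $r$, so balanced ES suffices. \eop

\subsection{Lower bounds}

Put $m=C/K$. For $\theta\in\mathbb R^K$, consider a population of equal-sized clusters in which all units of a cluster
in arm $k$ have the same outcome $\mathbf 1\{Y>0\}$, where $Y\sim\Normal(\theta_k,1)$. Such a population is in
$\mathcal P$, because different saturations use different treatment vectors. Its welfare is $U_k=\Phi(\theta_k)$. We let
the planner observe $Y$ itself, which can only help her.

\begin{lemma}\label{lem:test}
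Fix a design with $r<\infty$ waves and an arm $k$. Let $\P_0$ and $\P_1$ be two laws of the experiment in which
$\theta_k$ takes fixed values that differ by $\Delta$, while the other means have the same distribution. Suppose that the
expected number of clusters in arm $k$ is at most $2m$ under $\P_0$. Let $g\ge1$ and $m\Delta^2\le\ell_r(2^g)/4096$. Then
every event $E$ with $\P_0(E)\le\frac{16}{15}2^{-g}$ has $\P_1(E)\le3/4$.
\end{lemma}

\pf{Proof}
If $\ell_r(2^g)<64$, the Kullback--Leibler divergence $\mathrm{KL}(\P_0\|\P_1)$ is at most $m\Delta^2\le1/64$. Pinsker's
inequality gives $\P_1(E)\le8/15+1/\sqrt{128}<3/4$.

Otherwise put $a=\ell_r(2^g)/64\ge1$. Then $m\Delta^2\le a$, and the $r$-fold exponential of $64a$ is $2^g$. Treat the
other means as part of the seed. Let $N_w$ be the number of clusters in arm $k$ through wave $w$, and let $V_w$ be the
likelihood ratio $d\P_1/d\P_0$ at that time, with $V_0=1$. Under $\P_1$ the process $V_we^{-\Delta^2N_w}$ is a Gaussian
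exponential martingale with mean one. Define
\[
 z_0=1,\qquad y_w=a2^{w+5}z_w,\qquad z_w=2^{w+3}e^{y_{w-1}}.
\]
The count $N_w$ is chosen before wave $w$. A change of measure and Markov's inequality therefore give
\[
 \P_1\bigl(V_{w-1}\le z_{w-1},\ N_w>2^{w+4}mz_{w-1}\bigr)\le2^{-w-3}.
\]
Also $\P_1(V_we^{-\Delta^2N_w}>2^{w+3})\le2^{-w-3}$. Outside these two events, $V_{w-1}\le z_{w-1}$ implies $V_w\le z_w$.
Summing over $w$ gives $\P_1(V_r>z_r)\le1/4$.

Since $y_{w-1}\ge a2^{w+4}\ge32$, we have $2y_w\le2y_{w-1}^2e^{y_{w-1}}\le e^{2y_{w-1}}$. As $2y_0=64a$, it follows that
$2y_r\le2^g$ and $z_r\le2^g/128$. Hence $\P_1(E)\le1/4+z_r\P_0(E)\le3/4$. \eop

\pf{Proof of Theorem~\ref{thm:main}, lower bounds}
Each $F_r$ is subadditive, so by reflection it suffices to prove $\Reg_r(p)\gtrsim F_r(D^+)/\sqrt m$.

\emph{Step 1: a staircase prior.} Choose depths $j_1<\dots<j_q$ and heights $0=t_0<t_1<\dots<t_q\le1$. Draw the
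$\theta_k$ independently from these heights, with $\P(\theta_k\ge t_i)=2^{-j_i-4}$ for $i\ge1$. Then
$\P(\theta_k=0)\ge31/32$ and $\P(\theta_k=t_i)\ge2^{-j_i-5}$. Relabelling the arms uniformly at random changes neither the
Bayes risk of a procedure nor its number of waves. So we may assume that each arm receives at most $m$ clusters in
expectation, and that the event $E_{k,n}$ that arm $k$ is in the first $n$ positions has probability $n/K$. Suppose that
\begin{equation}\label{eq:miss}
 \P(E_{k,n}\mid\theta_k=t_i)\le3/4\qquad\text{for all }i\ge1\text{ and }n\in I_{j_i}.
\end{equation}
Let $S=\{k:\theta_k\ge t_i\}$. When $|S|\le n$, each arm of $S$ outside the first $n$ positions adds at least
$\Phi(t_i)-\Phi(t_{i-1})\gtrsim t_i-t_{i-1}$ to $L_n$. Since $n>K2^{-j_i-1}$, Markov's inequality gives
$\P(|S\setminus\{k\}|\ge n)\le1/8$. Hence
\[
 \E L_n\gtrsim(t_i-t_{i-1})\,K2^{-j_i-5}\bigl(\tfrac14-\tfrac18\bigr)\gtrsim n(t_i-t_{i-1}),
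\]
and the Bayes risk is $\gtrsim\sum_iD^+_{j_i}(t_i-t_{i-1})$.

\emph{Step 2: two or more waves.} A design has at most $C$ nonempty waves, and $F_r=F_\infty$ for large $r$, so we may
take $r$ finite. Group the depths by the integer $\epsilon\ge0$ with $2^\epsilon\le\lambda_{r,j}<2^{\epsilon+1}$. Let
$\epsilon_1<\dots<\epsilon_q$ index the nonempty groups, and let $j_i$ maximize $D_j^+$ in group $\epsilon_i$. Then
\[
 F_r(D^+)=\int_0^\infty\max\{D_j^+:\lambda_{r,j}>s\}\,ds\le\sum_i2^{\epsilon_i+1}D^+_{j_i},
\]
where an empty maximum is zero. Take $t_i=2^{\epsilon_i}/(64\sqrt m)\le1$. Given $\theta_k=0$, arm $k$ receives at most
$2m$ clusters in expectation, and $E_{k,n}$ has probability at most $\frac{32}{31}2^{-j_i}$. Lemma~\ref{lem:test} with
$\Delta=t_i$ and $g=j_i$ gives \eqref{eq:miss}. Since $t_i-t_{i-1}\ge t_i/2$, Step~1 gives the bound.

\emph{Step 3: one wave.} Take a chain that attains $F_1(D^+)$ and keep every sixth index, choosing the best of the six
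residue classes. The new chain $j_1<\dots<j_q$ has value at least $F_1(D^+)/6$, and $j_i-j_{i-1}\ge6$ for $i\ge2$. Put
$g_1=j_1$ and $g_i=j_i-j_{i-1}-5$ for $i\ge2$. Choose the heights so that
$t_i-t_{i-1}=\ell_1(2^{g_i})^{1/2}/(64\sqrt m)$. Then $t_q\le J/(64\sqrt m)\le1$, and
$t_i-t_{i-1}\gtrsim\{(j_i-j_{i-1})/m\}^{1/2}$.

The counts are independent of $\theta$. So, given $\theta_k=t_{i-1}$, arm $k$ receives at most $m$ clusters in
expectation. Also $\P(E_{k,n}\mid\theta_k=t_{i-1})\le\frac{32}{31}2^{-g_i}$ for $n\in I_{j_i}$. Lemma~\ref{lem:test} with
$r=1$, $\Delta=t_i-t_{i-1}$ and $g=g_i$ gives \eqref{eq:miss}, and Step~1 gives the bound.

\emph{Step 4: fixed counts.} The $\lceil K/2\rceil$ least sampled arms have at most $2m$ clusters each. Give them
independent $\Normal(0,\varepsilon^2/m)$ means, where $0<\varepsilon\le1$, and give the other arms mean zero. Fix
$n\in I_j$. Each random mean exceeds $\varepsilon\sqrt{j/m}/2$ with probability $\Phi(-\sqrt j/2)\gtrsim2^{-j}$. So the
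number $X$ that do is binomial with mean $\gtrsim n$, and $\E(n\wedge X)\ge n\E(1-e^{-X/n})\gtrsim n$. At least $n$ arms
have welfare $1/2$, and $j\le m$. It follows that
\[
 \E\sum_{i\le n}(U_{(i)}-\tfrac12)\gtrsim\varepsilon n\sqrt{j/m}.
\]
The posterior mean $\hat\theta_k$ is centred Gaussian with variance at most $2\varepsilon^4/m$, and the posterior mean of
$U_k-1/2$ is at most $|\hat\theta_k|$. So every ranking rule satisfies, for any $u\ge0$,
\[
 \E\sum_{i\le n}(U_{\rho(i)}-\tfrac12)\le nu+\sum_k\E(|\hat\theta_k|-u)_+.
\]
With $u=3\varepsilon^2\sqrt{j/m}$, the right side is $\lesssim\varepsilon^2n\sqrt{j/m}$. For a small universal
$\varepsilon$ we obtain $\E L_n\gtrsim n\sqrt{j/m}$ for all $j$ and $n\in I_j$ at once. Multiply by $d_n$ and sum. \eop

\pf{Proof of Corollary~\ref{cor:gain}}
The definitions give $F_\fix\le\sqrt J\sum_jD_j\le\sqrt JF_1$, $F_1\le JF_\infty$, and $F_r\le\lambda_{r,J}F_\infty$ for
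$r\ge2$. For $p_n=1/n$ we have $D_j^+=\sum_{n\in I_j}1/(n+1)\asymp1$ and $D_j^-\lesssim1$, so all these bounds are
attained up to constants. Now apply Theorem~\ref{thm:main}. The last claim holds because the maximum regret of balanced
ES is $\asymp\Reg_\fix$. \eop

\pf{Proof of Proposition~\ref{prop:kendall}}
Draw $U_k\sim\Normal(0,v_k/(4m_k^*))$ independently, and let $N_k$ be the realized counts. Sampling decisions depend only
on past data and the seed. So the posterior is a product of Gaussians with variances $v_k/(4m_k^*+N_k)$.

Write $G^*=G(m^*)$, and let $s_{kk'}$ be its term for the pair $(k,k')$. The contrast $U_k-U_{k'}$ has prior standard
deviation $s_{kk'}/2$. Denote its posterior standard deviation by $\zeta_{kk'}s_{kk'}/2$. The counts $4m^*+N$ cost at most
$5B$, and $G$ is decreasing and homogeneous of degree $-1/2$. The optimality of $m^*$ therefore gives, on every sample
path,
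\[
 \sum_{k<k'}\zeta_{kk'}s_{kk'}/2=G(4m^*+N)\ge G^*/\sqrt5.
\]
With weights $\omega_{kk'}=s_{kk'}/G^*$, Jensen's inequality gives $\sum_{k<k'}\omega_{kk'}\E\zeta_{kk'}^2\ge4/5$.

The posterior mean $\hat\Delta$ of the contrast has second moment $s_{kk'}^2(1-\E\zeta_{kk'}^2)/4$. Whatever the ranking
rule, the pair has expected loss at least
\[
 \tfrac12\bigl(\E|U_k-U_{k'}|-\E|\hat\Delta|\bigr)\ge\frac{s_{kk'}}4\Bigl\{\sqrt{2/\pi}-(1-\E\zeta_{kk'}^2)^{1/2}\Bigr\}.
\]
Sum over pairs and use the concavity of the square root. The Bayes risk is at least
$\frac14(\sqrt{2/\pi}-1/\sqrt5)G^*>0.08766\,G^*$, and $0.16998/0.08766<1.94$. \eop

\end{document}
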